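\documentclass[onecolumn,journal,11pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}

\title{A Short Proof of the Capacity Theorem for Arbitrarily Varying Channels with a State-Myopic Encoder}
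\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Budkuley and Jaggi determined the randomized coding capacity of a finite-alphabet arbitrarily varying channel, without cost constraints, whose encoder sees the jamming state non-causally through a memoryless noisy channel. We give a short, self-contained proof of their theorem. One separating hyperplane yields an i.i.d.\ jammer for the converse, and shows that a single test channel and a single additive decoding metric work against every state sequence. The error analysis then consists of Chebyshev's inequality and a union bound. It uses no types, no typical sets, and no covering, packing or Markov lemma. The proof also shows that their min-max-min formula equals a plain max-min and a plain min-max. For completeness, we derive their second theorem as well: the capacity with a stochastic encoder, if positive, equals the randomized coding capacity.
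\end{abstract}

\section{Introduction}\label{sec:intro}
Fig.~\ref{fig:setup} shows the system studied in this paper. A message $M$ is to be conveyed over a memoryless channel $W_{Y|X,S}$ whose state sequence $\bS$ is picked by a jammer. Before transmitting, the encoder sees the whole output $\bZ$ of a memoryless channel $P_{Z|S}$ with input $\bS$. Such an encoder is called \emph{state-myopic}~\cite{bj}. The jammer knows the coding scheme, but not the randomness that the encoder shares with the decoder.

\begin{figure}[!ht]
\centering
\begin{tikzpicture}[>=stealth,box/.style={draw,minimum height=7mm,minimum width=19mm}]
\node (m) at (-2,0) {$M$};
\node[box] (e) at (0,0) {Encoder};
\node[box] (w) at (3.5,0) {$W_{Y|X,S}$};
\node[box] (d) at (7,0) {Decoder};
\node (o) at (9,0) {$\hat M$};
\node[box] (j) at (3.5,1.5) {Jammer};
\node[box] (p) at (0,1.5) {$P_{Z|S}$};
\draw[->] (m) -- (e);
\draw[->] (e) -- node[above] {$\bX$} (w);
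\draw[->] (w) -- node[above] {$\bY$} (d);
\draw[->] (d) -- (o);
\draw[->] (j) -- node[right] {$\bS$} (w);
\draw[->] (j) -- node[above] {$\bS$} (p);
\draw[->] (p) -- node[left] {$\bZ$} (e);
\end{tikzpicture}
\caption{An arbitrarily varying channel with a state-myopic encoder.}
\label{fig:setup}
\end{figure}

When the state is independent and identically distributed (i.i.d.) with a known law, the capacity is due to Gel'fand and Pinsker~\cite{gp}; see~\cite{cc} for noisy observations. An adversarial state gives an arbitrarily varying channel (AVC), a model surveyed in~\cite{ln}. Blackwell, Breiman and Thomasian~\cite{bbt} treated an encoder that knows nothing about the state, and Ahlswede~\cite{a86} one that knows it exactly.

Budkuley and Jaggi~\cite{bj} settled the case of a general $P_{Z|S}$, and theirs is the only earlier proof that we know. Their converse builds, letter by letter, a jammer tailored to the code. Their achievability scheme has a separate binned codebook for each type of $\bZ$, and this type must itself be sent over the jammed channel. The analysis passes through a chain of typicality claims and the refined Markov lemma of~\cite{bdp}.

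We show that neither side needs to adapt. The starting point is the functional $\bbE\log\bigl(V(F|Y)/K(F|Z)\bigr)$, in which $F$ is a Shannon strategy~\cite{shannon}, $K$ is the encoder's test channel and $V$ is the decoder's metric. It is concave in the \emph{pair} $(K,V)$ and linear in the state distribution. A separating hyperplane therefore gives one state distribution that is bad for all codes, while any smaller rate is supported by one pair $(K,V)$ for every state letter. What remains is a converse for an i.i.d.\ state and the weak law of large numbers for independent summands.

The ingredients are known. For a fixed state distribution, the functional is the one maximized in the Blahut--Arimoto algorithm of Dupuis, Yu and Willems~\cite{dyw}. Our code is a finite-alphabet form of the Poisson matching code of Li and Anantharam~\cite[Sec.~IV]{la}, which builds on~\cite{leg}. Minimax arguments for AVCs go back to~\cite{bbt}. The closest method is that of Liu and Li~\cite{ll}, who combine Poisson matching with a decoder tuned to the worst attack. They recover the information hiding capacity for memoryless attacks when the encoder's side information is i.i.d.\ with a fixed law. Here the jammer also controls that law and may change it at every letter. Our contribution is to observe that joint concavity in $(K,V)$ absorbs this extra power, and to assemble the resulting proof. We prove everything that we take from these works, and quote only textbook facts.

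Section~\ref{sec:setup} fixes the notation and the model, and Section~\ref{sec:results} states the theorems. Section~\ref{sec:proofs} contains the proofs. Section~\ref{sec:discussion} explains why adaptation can be avoided and looks at the two extreme cases.

\section{Notation and Problem Setup}\label{sec:setup}
\subsection{Notation}
All alphabets are finite and logarithms are to base $2$. We write $\cP(\cX)$ for the distributions on $\cX$, and $\cP(\cX|\cY)$ for the channels from $\cY$ to $\cX$. Bold letters are sequences of length $n$, with $\bY^i=(Y_1,\dots,Y_i)$ and $\bZ_{i+1}^n=(Z_{i+1},\dots,Z_n)$; the sequences $\bY^0$ and $\bZ_{n+1}^n$ are empty. The memoryless extension of a channel $K$ is $K^n$. The $Z$-marginal of a joint distribution $P$ is $[P]_Z$.

\subsection{Problem Setup}
Fix $W_{Y|X,S}\in\cP(\cY|\cX\times\cS)$ and $P_{Z|S}\in\cP(\cZ|\cS)$. Neither the input nor the state is subject to a cost constraint. An $(n,R)$ \emph{deterministic code} has $N=\lceil 2^{nR}\rceil$ messages and consists of maps
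\[
\psi:\{1,\dots,N\}\times\cZ^n\to\cX^n,\qquad \phi:\cY^n\to\{0,1,\dots,N\}.
\]
Given a message $m$ and a state sequence $\bs$, we have $\bZ\sim P_{Z|S}^n(\cdot|\bs)$, then $\bX=\psi(m,\bZ)$, then $\bY\sim W_{Y|X,S}^n(\cdot|\bX,\bs)$, and finally $\hat M=\phi(\bY)$.

An $(n,R)$ \emph{randomized code} is a random element $\Theta$ of the finite set of $(n,R)$ deterministic codes, independent of $(M,\bS,\bZ)$. In a \emph{code with stochastic encoder}, the decoder is deterministic and $\bX$ is drawn from a distribution that depends on $(m,\bZ)$. In both cases the maximum probability of error is
\[
P_e^{(n)}:=\max_m\ \max_{Q_{\bS}\in\cP(\cS^n)}\bbP(\hat M\ne m\mid M=m).
\]
The probability is linear in the jammer's distribution $Q_{\bS}$, so the inner maximum is attained at a deterministic $\bs$. Replacing $\max_m$ by the mean over $m$ gives the average probability of error. A rate $R$ is \emph{achievable} if there are $(n,R)$ codes, one for each $n$, with $P_e^{(n)}\to0$. The supremum of the achievable rates is denoted by $C_r$ for randomized codes and by $C_s$ for codes with stochastic encoder.

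\section{The Main Results}\label{sec:results}
Let $\pi=(P_{U|Z},x)$ range over the pairs with $P_{U|Z}\in\cP(\cU|\cZ)$, $x:\cU\times\cZ\to\cX$ and $|\cU|\le|\cX|^{|\cZ|}$. For $Q\in\cP(\cS)$, put
\[
J(\pi,Q):=I(U;Y)-I(U;Z),
\]
computed under $Q\,P_{Z|S}\,P_{U|Z}\,\mathbf 1_{\{X=x(U,Z)\}}\,W_{Y|X,S}$. With $\cP^Q(\cZ):=\{[QP_{Z|S}]_Z:Q\in\cP(\cS)\}$, the expression in~\cite{bj} is\footnote{The outer minimum may first be read as an infimum; the proof of Lemma~\ref{lem:key} shows that it is attained at $[Q^*P_{Z|S}]_Z$. The other extrema in~\eqref{eq:Cstar} and~\eqref{eq:minimax} are attained by continuity and compactness.}
\begin{equation}\label{eq:Cstar}
C^*:=\min_{P_Z\in\cP^Q(\cZ)}\ \max_{\pi}\ \min_{Q:\,[QP_{Z|S}]_Z=P_Z}J(\pi,Q).
\end{equation}

\begin{theorem}\label{thm:r}
For all finite-alphabet channels $W_{Y|X,S}$ and $P_{Z|S}$, we have $C_r=C^*$. Moreover,
\begin{equation}\label{eq:minimax}
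C^*=\max_{\pi}\min_{Q\in\cP(\cS)}J(\pi,Q)=\min_{Q\in\cP(\cS)}\max_{\pi}J(\pi,Q).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:s}
In the same setting, if $C_s>0$, then $C_s=C_r$.
\end{theorem}

\noindent\emph{Remarks:}
\begin{enumerate}
\item The equality $C_r=C^*$ is \cite[Theorem~1]{bj}, and Theorem~\ref{thm:s} is \cite[Theorem~2]{bj}. The identity~\eqref{eq:minimax} is a by-product of our proof.
\item Both theorems also hold for the average probability of error. The proofs below cover the two criteria together.
\end{enumerate}

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:r}}
We prove one single-letter lemma, then the converse, and then achievability.

\subsubsection{A single-letter lemma}
Let $\cF$ be the set of all maps $f:\cZ\to\cX$, so that $|\cF|=|\cX|^{|\cZ|}$. Throughout, $K$ ranges over $\cP(\cF|\cZ)$, and $V$ ranges over the members of $\cP(\cF|\cY)$ whose entries are all positive. For each state letter $s$, define
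\begin{equation}\label{eq:g}
g_s(K,V):=\sum_{z,f,y}P_{Z|S}(z|s)\,K(f|z)\,W_{Y|X,S}(y|f(z),s)\,\log\frac{V(f|y)}{K(f|z)},
\end{equation}
where the terms with $K(f|z)=0$ are zero. Put
\begin{equation}\label{eq:c}
c:=\sup_{K,V}\ \min_{s\in\cS}\ g_s(K,V).
\end{equation}
Uniform $K$ and $V$ give $c\ge0$, and $V\le1$ gives $c\le\log|\cF|$.

We need two properties of $g_s$. First, it is concave in the pair $(K,V)$, because $(k,v)\mapsto k\log(v/k)$ is concave on $[0,\infty)\times(0,\infty)$ by the log-sum inequality. Second, if $(S,Z,F,Y)$ has the law
\begin{equation}\label{eq:law}
Q(s)\,P_{Z|S}(z|s)\,K(f|z)\,W_{Y|X,S}(y|f(z),s),
\end{equation}
then
\begin{equation}\label{eq:var}
\sup_V\sum_sQ(s)\,g_s(K,V)=H(F|Z)+\sup_V\bbE\log V(F|Y)=I(F;Y)-I(F;Z).
\end{equation}
Indeed, $\bbE\log V(F|Y)\le-H(F|Y)$ because relative entropy is non-negative, and equality is approached as $V\to P_{F|Y}$.

\begin{lemma}\label{lem:key}
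There is a $Q^*\in\cP(\cS)$ such that, for every finite $\cU$ of any size and every $P_{U,X|Z}$,
\begin{equation}\label{eq:key}
I(U;Y)-I(U;Z)\le c\qquad\text{under }\ Q^*\,P_{Z|S}\,P_{U,X|Z}\,W_{Y|X,S}.
\end{equation}
Furthermore, all three quantities in~\eqref{eq:minimax} equal $c$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: choosing $Q^*$.} By concavity, the set
\[
\cA:=\bigl\{a\in\bbR^{\cS}:\text{there is a pair }(K,V)\text{ with }a_s\le g_s(K,V)\text{ for all }s\bigr\}
\]
is convex. By~\eqref{eq:c}, it is disjoint from the convex set $(c,\infty)^{\cS}$. The separating hyperplane theorem gives a non-zero $q\in\bbR^{\cS}$ with $q\cdot a\le q\cdot a'$ for all $a\in\cA$ and $a'\in(c,\infty)^{\cS}$. Letting $a'_s\to\infty$ shows that $q_s\ge0$, so $q$ can be scaled to a distribution $Q^*$. Letting $a'\to(c,\dots,c)$ gives $\sum_sQ^*(s)g_s(K,V)\le c$ for all $(K,V)$. By~\eqref{eq:var},
\begin{equation}\label{eq:strat}
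I(F;Y)-I(F;Z)\le c\qquad\text{under~\eqref{eq:law} with $Q=Q^*$ and any $K$}.
\end{equation}

\emph{Step 2: passing to a general $U$.} This is the usual reduction to strategies (cf.~\cite{dyw}; see~\cite{sp} for a recent use of the same two inequalities). Define $P_{X|U,Z}$ arbitrarily where it is undetermined, and let $P_{F|U}(f|u):=\prod_{z}P_{X|U,Z}(f(z)|u,z)$. Give $(S,Z,U,F,Y)$ the law
\[
Q^*(s)\,P_{Z|S}(z|s)\,P_{U|Z}(u|z)\,P_{F|U}(f|u)\,W_{Y|X,S}(y|f(z),s).
\]
With $X:=F(Z)$, the tuple $(S,Z,U,X,Y)$ has the law in~\eqref{eq:key}. Hence
\begin{IEEEeqnarray*}{rCl}
I(U;Y)-I(U;Z)&\stackrel{(a)}{\le}&I(U,F;Y)-I(U,F;Z)\\
&=&I(F;Y)-I(F;Z)+I(U;Y|F)-I(U;Z|F)\\
&\stackrel{(b)}{\le}&I(F;Y)-I(F;Z)\ \stackrel{(c)}{\le}\ c.
\end{IEEEeqnarray*}
The Markov chain $Z\to U\to F$ gives $(a)$. The Markov chain $U\to(F,Z)\to Y$ and data processing give $(b)$. For $(c)$, apply~\eqref{eq:strat} with $K(f|z)=\sum_uP_{U|Z}(u|z)P_{F|U}(f|u)$. This proves~\eqref{eq:key}.

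\emph{Step 3: identifying $c$.} We have
\[
c\ \stackrel{(a)}{\le}\ \max_\pi\min_QJ(\pi,Q)\ \stackrel{(b)}{\le}\ C^*\ \stackrel{(c)}{\le}\ \min_Q\max_\pi J(\pi,Q)\ \stackrel{(d)}{\le}\ c.
\]
For $(a)$, given $(K,V)$, take $\cU=\cF$, $P_{U|Z}=K$ and $x(f,z)=f(z)$. This $\pi$ meets the cardinality bound, and~\eqref{eq:var} gives $J(\pi,Q)\ge\min_sg_s(K,V)$ for every $Q$. Inequality $(b)$ holds because constraining $Q$ can only raise the inner minimum. For $(c)$, given any $Q$, use $P_Z=[QP_{Z|S}]_Z$ in the outer minimum of~\eqref{eq:Cstar} and $Q$ itself in the inner one. Finally, $(d)$ follows from~\eqref{eq:key} on taking $Q=Q^*$.
\end{IEEEproof}

It remains to show that $C_r=c$.

\subsubsection{Converse}
This is the Gel'fand--Pinsker argument~\cite{gp}, written as a telescoping sum (cf.~\cite{kramer}). Take any $(n,R)$ randomized code. Let $M$ be uniform, and let $S_1,\dots,S_n$ be i.i.d.\ with law $Q^*$, independent of $(M,\Theta)$. The resulting error probability $p$ is at most the average probability of error, and hence at most $P_e^{(n)}$. Define
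\[
B_i:=(M,\Theta,\bZ_{i+1}^n),\qquad D_i:=I(B_i;\bY^i),\qquad U_i:=(B_i,\bY^{i-1}).
\]
Then $D_0=0$ and, for $1\le i\le n$,
\begin{IEEEeqnarray*}{rCl}
D_i-D_{i-1}&\stackrel{(a)}{=}&I(B_i;Y_i|\bY^{i-1})-I(Z_i;\bY^{i-1}|B_i)\\
&\stackrel{(b)}{\le}&I(U_i;Y_i)-I(U_i;Z_i)\ \stackrel{(c)}{\le}\ c.
\end{IEEEeqnarray*}
For $(a)$, expand $D_i$ and $D_{i-1}=I(B_i,Z_i;\bY^{i-1})$ by the chain rule and cancel $I(B_i;\bY^{i-1})$. For $(b)$, the first term is at most $I(U_i;Y_i)$, and the second equals $I(U_i;Z_i)$ because $Z_i$ is independent of $B_i$.

Inequality $(c)$ is~\eqref{eq:key}. To see that it applies, note that $(S_i,Z_i)$ is independent of the collection formed by $M$, $\Theta$, $(S_j,Z_j)_{j\ne i}$ and the channel noise before time $i$. The finite-valued pair $(U_i,X_i)$ is a function of this collection and $Z_i$. Thus $S_i\to Z_i\to(U_i,X_i)$ is a Markov chain, and given these four variables, $Y_i$ has law $W_{Y|X,S}(\cdot|X_i,S_i)$.

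Fano's inequality and the independence of $M$ and $\Theta$ now give
\[
(1-p)\,nR-1\le I(M;\bY|\Theta)\le D_n\le nc.
\]
If $p\to0$ as $n\to\infty$, then $R\le c$.

\subsubsection{Achievability}
Rate $0$ is trivially achievable, so let $0<R<c$. By~\eqref{eq:c}, there are a pair $(K,V)$ and a $\delta>0$ such that
\begin{equation}\label{eq:margin}
g_s(K,V)\ge R+2\delta\qquad\text{for every }s\in\cS.
\end{equation}
Let $\beta<\infty$ be the largest value of $|\log(V(f|y)/K(f|z))|$ over all $(z,f,y)$ with $K(f|z)>0$. We use the construction of~\cite{la} with this pair.

\smallskip
\noindent\emph{Code design:} The encoder and decoder share independent exponential random variables $T(m,\bff)$ of mean $1$, one for each message $m$ and each $\bff\in\cF^n$.

\smallskip
\noindent\emph{Encoder operations:} Given $m$ and $\bz$, compute
\[
\bF:=\argmin_{\bff:\,K^n(\bff|\bz)>0}\ \frac{T(m,\bff)}{K^n(\bff|\bz)},
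\]
and send $X_i=F_i(z_i)$ for $i=1,\dots,n$. Let $\tau$ denote the value of this minimum.

\smallskip
\noindent\emph{Decoder operations:} Given $\by$, find the pair $(m',\bff)$ that minimizes $T(m',\bff)/V^n(\bff|\by)$, and output $m'$.

Ties are broken in a fixed order. Each realization of $T$ determines a deterministic code, so this is an $(n,R)$ randomized code.

\smallskip
\noindent\emph{Error analysis:} Fix any message $m$ and any $\bs\in\cS^n$. Given $\bZ=\bz$, the encoder's ratios are independent exponentials whose rates $k_{\bff}:=K^n(\bff|\bz)$ sum to $1$. So, for $t\ge0$,
\[
\bbP(\bF=\bff,\ \tau>t\mid\bZ=\bz)=\int_t^\infty k_{\bff}\,e^{-k_{\bff}r}\prod_{\bff'\ne\bff}e^{-k_{\bff'}r}\,dr=K^n(\bff|\bz)\,e^{-t}.
\]
Thus $\bbE\tau=1$, and $\bF$ is distributed exactly as the output of $K^n$ with input $\bZ$. The triples $(Z_i,F_i,Y_i)$ are therefore independent, and the $i$th has law $P_{Z|S}(z|s_i)K(f|z)W_{Y|X,S}(y|f(z),s_i)$. Consequently
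\[
L:=\log\frac{V^n(\bF|\bY)}{K^n(\bF|\bZ)}=\sum_{i=1}^n\log\frac{V(F_i|Y_i)}{K(F_i|Z_i)}
\]
has independent summands, bounded by $\beta$ in absolute value, with means $g_{s_i}(K,V)$. By~\eqref{eq:margin} and Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\bbP\bigl(L<n(R+\delta)\bigr)\le\frac{\beta^2}{n\delta^2}.
\end{equation}

The decoder's ratio at the pair $(m,\bF)$ is $\tau2^{-L}$. An error therefore requires $T(m',\bff)\le\tau2^{-L}V^n(\bff|\bY)$ for some $m'\ne m$ and some $\bff$. The encoder does not use the variables $T(m',\bff)$ with $m'\ne m$, so they are independent of $(\tau,\bZ,\bF,\bY)$. Each satisfies $\bbP(T(m',\bff)\le t)\le t$. By the union bound,
\[
\bbP(\hat M\ne m\mid\tau,\bZ,\bF,\bY)\le\sum_{m'\ne m}\sum_{\bff}\tau2^{-L}V^n(\bff|\bY)=(N-1)\,\tau2^{-L}\le\tau\,2^{nR-L}.
\]
Outside the event in~\eqref{eq:cheb}, this is at most $\tau2^{-n\delta}$. Since $\bbE\tau=1$, and since $m$ and $\bs$ were arbitrary,
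\[
P_e^{(n)}\le\frac{\beta^2}{n\delta^2}+2^{-n\delta}\longrightarrow0.
\]
Hence $C_r=c$, and Lemma~\ref{lem:key} completes the proof of Theorem~\ref{thm:r}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:s}}
As in~\cite{bj}, we use Ahlswede's elimination technique~\cite{a78}; this part is included only for completeness. A stochastic encoder becomes a randomized code if its output is drawn in advance for every $(m,\bz)$. Hence $C_s\le C_r$.

Now suppose that $C_s>0$, and fix $0<R<R'<C_r$ and $\epsilon>0$. Split a large block length $\tilde n$ into $\ell:=\lceil\sqrt{\tilde n}\,\rceil$ and $n:=\tilde n-\ell$.

\smallskip
\noindent\emph{Part (a): reducing the shared randomness.} Take an $(n,R')$ randomized code with $P_e^{(n)}\le\epsilon$, and draw $n^2$ deterministic codes from it independently. Hoeffding's inequality~\cite{hoeffding} states that the mean of $k$ independent $[0,1]$-valued variables exceeds its expectation by more than $\epsilon$ with probability at most $e^{-2k\epsilon^2}$. So, for fixed $(m,\bs)$, the mean of the $n^2$ error probabilities exceeds $2\epsilon$ with probability at most $e^{-2n^2\epsilon^2}$. There are only $\lceil2^{nR'}\rceil|\cS|^n$ pairs $(m,\bs)$. For large $n$, some list of $n^2$ codes therefore has mean error probability at most $2\epsilon$ for every $(m,\bs)$.

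\smallskip
\noindent\emph{Part (b): sending the index.} Since $C_s>0$ and $\log n^2=o(\ell)$, for large $\tilde n$ there is a code with stochastic encoder that has length $\ell$, $n^2$ messages and probability of error at most $\epsilon$. The encoder privately picks a uniform index $j\in\{1,\dots,n^2\}$ and sends it with this code. It then sends $m$ over the last $n$ channel uses with the $j$th code of the list. Each stage uses its own part of the observation. The decoder estimates $j$ and applies the corresponding decoder.

For every message and state sequence, the probability of error is at most $\epsilon+2\epsilon$. As $j$ is uniform, this needs only the average probability of error of the index code to be at most $\epsilon$. Finally, $nR'\ge\tilde nR$ for large $\tilde n$, and $\epsilon$ was arbitrary. So $R$ is achievable with a stochastic encoder, and $C_s=C_r$.\hfill$\blacksquare$

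\section{Discussion and Conclusion}\label{sec:discussion}
The order of optimization in~\eqref{eq:Cstar} suggests that the encoder should estimate $P_Z$ and choose its test channel accordingly. By~\eqref{eq:minimax}, this does not improve the worst-case rate. The reason is visible in the identity $J(\pi,Q)=H(U|Z)-H(U|Y)$. For fixed $\pi$, the first entropy is linear in $Q$ and the second is concave. Thus $J$ is convex in $Q$ on the whole simplex, and not just on the slices where $P_Z$ is fixed.

A conventional binned codebook has a second reason to adapt: its bin size is set by $I(U;Z)$, which the jammer controls. The code of~\cite{la} has no bin size. Its error bound involves the two channels only through the sum $L$, and~\eqref{eq:margin} controls the mean of each term of this sum.

The two classical extremes can be read off from the min-max in~\eqref{eq:minimax}.

\emph{Full state-myopicity:} Suppose that $P_{Z|S}(\cdot|s)$ does not depend on $s$. For each $Q$,
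\[
J(\pi,Q)\le I(U;Y|Z)\le I(X;Y|Z)\le\max_{P_X}I(X;Y),
\]
where the last quantity refers to the channel $\sum_sQ(s)W_{Y|X,S}(\cdot|\cdot,s)$. Equality holds when $U=X$ is an optimal input independent of $Z$. So $C_r=\min_Q\max_{P_X}I(X;Y)$, as in~\cite{bbt}.

\emph{Zero state-myopicity:} For $Z=S$ we get $C_r=\min_Q\max_\pi\,[I(U;Y)-I(U;S)]$, which is the formula of~\cite{a86}.

For every $P_{Z|S}$, then, the randomized coding capacity is the smallest Gel'fand--Pinsker capacity that an i.i.d.\ jammer can induce. Our argument does not decide when $C_s>0$, nor does it determine the capacity under deterministic codes. Both questions were left open in~\cite{bj}.

\begin{thebibliography}{99}
\bibitem{bj} A.~J. Budkuley and S.~Jaggi, ``Communication over an arbitrarily varying channel under a state-myopic encoder,'' arXiv:1804.10221, 2018.

\bibitem{gp} S.~I. Gel'fand and M.~S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol.~9, no.~1, pp.~19--31, 1980.

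\bibitem{cc} T.~M. Cover and M.~Chiang, ``Duality between channel capacity and rate distortion with two-sided state information,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~6, pp.~1629--1638, 2002.

\bibitem{ln} A.~Lapidoth and P.~Narayan, ``Reliable communication under channel uncertainty,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~6, pp.~2148--2177, 1998.

\bibitem{bbt} D.~Blackwell, L.~Breiman, and A.~J. Thomasian, ``The capacities of certain channel classes under random coding,'' \emph{Ann. Math. Statist.}, vol.~31, no.~3, pp.~558--567, 1960.

\bibitem{a86} R.~Ahlswede, ``Arbitrarily varying channels with states sequence known to the sender,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~5, pp.~621--629, 1986.

\bibitem{bdp} A.~J. Budkuley, B.~K. Dey, and V.~M. Prabhakaran, ``Communication in the presence of a state-aware adversary,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~11, 2017; arXiv:1509.08299.

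\bibitem{shannon} C.~E. Shannon, ``Channels with side information at the transmitter,'' \emph{IBM J. Res. Develop.}, vol.~2, no.~4, pp.~289--293, 1958.

\bibitem{dyw} F.~Dupuis, W.~Yu, and F.~M.~J. Willems, ``Blahut--Arimoto algorithms for computing channel capacity and rate-distortion with side information,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2004, p.~179.

\bibitem{la} C.~T. Li and V.~Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~5, 2021; arXiv:1812.03616.

\bibitem{leg} C.~T. Li and A.~El~Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, pp.~6967--6978, 2018.

\bibitem{ll} Y.~Liu and C.~T. Li, ``One-shot information hiding and compound wiretap channels,'' arXiv:2609.22439, 2026. Presented in part at the IEEE Inf. Theory Workshop, 2024.

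\bibitem{sp} E.~Spivak and H.~H. Permuter, ``Binary-output Gelfand--Pinsker channels: Extreme strategies and induced degradation,'' arXiv:2612.46112.

\bibitem{kramer} G.~Kramer, ``Teaching IT: An identity for the Gelfand--Pinsker converse,'' \emph{IEEE Inf. Theory Soc. Newsletter}, vol.~61, no.~4, 2011.

\bibitem{a78} R.~Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~44, pp.~159--175, 1978.

\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.
\end{thebibliography}

\end{document}
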